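# The Optimal Speedup of One-Shot Averaging for Distributed Q-Learning Under Markov Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ agents that each observe $T$ transitions of the same Markov Decision Process, compute a Q-table by an arbitrary method, and average their tables once. For policy evaluation, this procedure is known to give a linear speedup. We determine the best speedup it can give for control. The smallest worst-case mean squared error for the optimal Q-function is of order $1/(T\log N)+1/T^2$, so the speedup is logarithmic. The greedy policy of the averaged table can improve much faster: its optimal speedup is $\exp(\Theta(\sqrt{\log N}))$. Once the state space may have order $\log\log N$ states, the speedup for policies also becomes polylogarithmic. In particular, no local learning algorithm gives one-shot averaging a speedup of $N^{c}$ for any $c>0$.

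## 1 Introduction

Reinforcement learning has two basic tasks. In policy evaluation we estimate the value of a given policy, and in control we look for an optimal policy or its value. Both need many samples, so it is natural to run $N$ agents on copies of the same Markov Decision Process (MDP) and hope to finish $N$ times sooner. The simplest way to combine their work is *one-shot averaging*: the agents learn separately and their results are averaged at the end.

For policy evaluation this is enough. Liu and Olshevsky (2023) showed it for TD(0) with i.i.d. samples. Tian, Paschalidis and Olshevsky (2024) treated TD($\lambda$) under Markov sampling and gave the mean squared error bound $\tilde O(1/(NT)+1/T^2)$. They asked whether tabular Q-learning admits a similar result.

The standard linear-speedup guarantees for Q-learning rely on repeated communication (Khodadadian et al., 2022; Woo et al., 2023; Salgia and Chi, 2024; Jiao et al., 2026; Maity and Mitra, 2026). The closest negative result is due to Salgia and Chi (2024). They consider synchronous Q-learning with constant or rescaled linear step sizes. If the tables are averaged fewer than about $1/(1-\gamma)$ times, where $\gamma$ is the discount factor, then more agents do not reduce the error, up to logarithmic factors. The cause is the overestimation bias of the Q-learning recursion.

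That result concerns one recursion, and there are many ways to reduce its bias, such as double estimators (van Hasselt, 2010) and extrapolation (Zhang et al., 2024). It also concerns values, whereas a biased table may still rank the actions correctly. General results in statistics show that the bias of an estimated maximum cannot be removed while keeping the variance bounded (Doss and Sethuraman, 1989; Hirano and Porter, 2012). They give no rate in $N$ and do not address the greedy policy.

Our contribution is to find the optimal speedup over **all** local algorithms, for both values and policies. The upper bounds hold for every finite MDP under Markov sampling. The lower bounds hold on five states, even if the agents have simulators, run different algorithms and share a random seed.

Several ideas come from other areas.

- For values, we use the link between polynomial approximation and unbiased estimation (Lepski et al., 1999; Cai and Low, 2011), with a smoothing step borrowed from deconvolution (Stefanski and Carroll, 1990).
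- The upper bound for policies uses the polynomials of Newman (1964) in the manner of Beigel et al. (1995).
- The matching lower bound is related to the theorem of Sherstov (2013) on the threshold degree of an intersection of two majorities. We need a bound on the size of a polynomial that tolerates errors, and derive it from a theorem of Passare and Rullgård (2004).
- Our last example iterates the tent map, as in Telgarsky (2016), using decision and chance states like those of Melekopoglou and Condon (1994).

## 2 Background

### 2.1 Markov Decision Process (MDP)

We consider MDPs with at most $S$ states and at most $A$ actions in each state. The rewards $r(s,a)\in[0,1]$ and the discount factor $\gamma\in(0,1)$ are known, and we write $H=1/(1-\gamma)$. The transition kernel $P(s'|s,a)$ is unknown. We view it as a vector in $\mathbb R^D$, where $D\le S^2A$.

Let $V^\pi$ be the value function of a deterministic policy $\pi$, and let $V^*$ and $Q^*$ be the optimal value functions. We measure a policy by $\mathrm{Loss}(\pi)=\|V^*-V^\pi\|_\infty$. Two standard consequences of the Bellman equations are

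$$
\max_s\,[V^*(s)-Q^*(s,\pi(s))]\le \mathrm{Loss}(\pi)\le H\max_s\,[V^*(s)-Q^*(s,\pi(s))] \tag{1}
$$

and, for any two kernels $P$ and $P'$,

$$
\|Q^*_P-Q^*_{P'}\|_\infty\le H^2\sqrt S\,\|P-P'\|_2. \tag{2}
$$

### 2.2 Distributed Model and Algorithm

> **Algorithm 1: One-shot averaging with arbitrary local rules**
>
> 1. Each agent $i\in\{1,\dots,N\}$ observes $T$ transitions from its own copy of the MDP.
> 2. It applies a local rule to these observations and obtains a real table $Q_i(s,a)$.
> 3. Return $\bar Q=\frac1N\sum_i Q_i$ and the greedy policy $\hat\pi(s)\in\arg\max_a\bar Q(s,a)$, with ties broken in a fixed order.

A local rule is any measurable map. It may depend on $i$, $N$, $T$ and the known parameters. It may also use private randomness and a seed common to all agents.

This covers every variant of Q-learning and every model-based method. It also covers plurality voting, in which $Q_i$ is the indicator of a locally chosen action.

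### 2.3 Markov Sampling and Coverage

Each agent follows a fixed stationary behavior policy from an arbitrary initial state. The agents' transitions are sampled independently.

**Assumption 2.1.** There is a known integer $\tau$ such that, from any state, any given state-action pair is executed within $\tau$ steps with probability at least $1/2$.

Such a $\tau$ exists whenever the behavior chain is irreducible and every action has positive probability.

Our lower bounds allow more than Markov sampling: at each of its $T$ steps, an agent may choose adaptively which state-action pair to sample. When we give a value of $\tau$ for an example, it refers to the uniform behavior policy.

### 2.4 Convergence times for centralized learning

For fixed $S,A,\gamma,\tau$, one agent has worst-case squared error of order $1/T$, for both values and policies. A learner holding all the data achieves order $1/(NT)$ once $T\ge\tau$, by solving the empirical MDP. We therefore say that a squared error of order $1/(KT)$ is a *speedup* of $K$.

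We ask for bounds that are uniform over MDPs with these parameters. If instead one MDP is fixed and $T\to\infty$, each agent eventually finds an optimal policy unaided, and only policy evaluation remains.

## 3 Main Result

The first theorem is the counterpart for control of the bound for TD($\lambda$). The factor $N$ is replaced by $\log N$.

**Theorem 3.1 (values).** *Let $N\ge2$ and $T\ge1$.*

*(a) There are local rules such that, under Assumption 2.1,*
$$
\mathbb E\|\bar Q-Q^*\|_\infty^2\le C\left(\frac1{T\log N}+\frac1{T^2}\right),
$$
*where $C$ is polynomial in $S,A,H,\tau$.*

*(b) For any local rules, there is an MDP with $S=5$, $A=2$ and $\tau=12$ on which*
$$
\mathbb E\|\bar Q-Q^*\|_\infty^2\ge c\,\gamma^4\left(\frac1{T\log N}+\frac1{T^2}\right),
$$
*where $c>0$ is an absolute constant.*

**Theorem 3.2 (policies).**

*(a) There are $c,C>0$, depending only on $S,A,\gamma,\tau$, with the following property. For $C\le N\le e^{cT}$, there are local rules such that, under Assumption 2.1,*
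$$
\Pr\left(\mathrm{Loss}(\hat\pi)\le \frac{e^{-c\sqrt{\log N}}}{\sqrt T}\right)\ge1-N^{-1/2}.
$$

*(b) For $N\ge2$, $T\ge1$ and any local rules, there is an MDP with $S=5$, $A=2$ and $\tau=12$ on which*
$$
\Pr\left(\mathrm{Loss}(\hat\pi)\ge \frac{\gamma^2e^{-C\sqrt{\log N}}}{\sqrt T}\right)\ge\frac1{32},
$$
*where $C$ is an absolute constant.*

The optimal speedup for policies is thus $\exp(\Theta(\sqrt{\log N}))$. It exceeds every power of $\log N$ and is below every power of $N$. The tables that achieve it are scores for ranking actions, and they do not estimate $Q^*$.

The same lower-bound argument applies to weighted means, such as the importance averaging of Woo et al. (2023), and to medians.

**Corollary 3.3.** *Suppose that $\bar Q$ is instead an entrywise weighted mean with positive, locally computed weights, or an entrywise order statistic. Then Theorem 3.2(b) holds with $\|\bar Q-Q^*\|_\infty$ in place of $\mathrm{Loss}(\hat\pi)$.*

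The rules in Theorem 3.2(a) gain only when $N$ is doubly exponential in $S$. The last theorem shows that this is unavoidable.

**Theorem 3.4 (slowly growing MDPs).** *For $N\ge2$, $T\ge1$ and any local rules, there is an MDP with $S\le 2\log_2\log N+C$, $A=2$ and $\tau=2S$ on which*
$$
\Pr\left(\mathrm{Loss}(\hat\pi)\ge\frac{c_\gamma}{\sqrt T\,(\log N)^{5/2+\log_2(1/\gamma)}}\right)\ge\frac1{16}.
$$
*Here $C$ is absolute and $c_\gamma>0$ depends only on $\gamma$. The bound holds even if only one transition probability is unknown.*

By (1), $\mathrm{Loss}(\hat\pi)\le2H\|\bar Q-Q^*\|_\infty$. Since the constant in Theorem 3.1(a) is polynomial, the optimal speedup on MDPs of this size is $(\log N)^{\Theta(1)}$ for fixed $\gamma$ and $N\le e^T$.

These limits come from averaging the tables. One round is enough for a linear speedup if the agents upload all their transition counts.

The proofs start from one observation. The mean of a local table is a polynomial in $P$, and averaging $N$ tables permits this polynomial to be about $\sqrt N$ times larger than the accuracy we need from it. Estimating $Q^*$ requires the polynomial to *approximate* a maximum. Choosing an action only requires it to have the *sign* of a maximum. At resolution $\delta/\sqrt T$, the first task forces a size of $\exp(\Theta(\delta^{-2}))$, and the second only $\exp(\Theta(\log^2(1/\delta)))$.

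## 4 Proof of Theorem 3.1

We first state three lemmas, which are proved at the end of the section. Throughout, $n=T/(16\tau)$.

**Lemma 4.1.** *Under Assumption 2.1, one can define for each agent a vector $X$ of independent Poisson variables with means $nP(s'|s,a)$, and an event $\mathcal E$ with $\Pr(\mathcal E^c)\le2SAe^{-n/3}$. The agent can tell whether $\mathcal E$ has occurred, and on $\mathcal E$ it knows $X$.*

**Lemma 4.2.** *Let $f(x)=\sum_\alpha c_\alpha x^\alpha$ be an entire function on $\mathbb C^D$ with real coefficients. Define the finite sum*
$$
\hat f=\sum_\alpha c_\alpha n^{-|\alpha|}\prod_jX_j(X_j-1)\cdots(X_j-\alpha_j+1).
$$
*Then $\mathbb E\hat f=f(P)$. Whenever the series below converges,*
$$
\operatorname{Var}\hat f=\sum_{\alpha\ne0}\frac{(\partial^\alpha f(P))^2P^\alpha}{\alpha!\,n^{|\alpha|}}=\mathbb E|f(P+\zeta)-f(P)|^2,
$$
*where the $\zeta_j$ are independent circular complex Gaussians with $\mathbb E|\zeta_j|^2=P_j/n$.*

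For the lower bounds, a *coin family* is a family of MDPs indexed by $u\in[-1/4,1/4]^k$ that differ only at $k$ state-action pairs. The $j$th pair leads to a state `win` with probability $1/2+u_j$, and otherwise to a state `lose`. We write $\mathbb E_u$ and $\Pr_u$ for the resulting expectations and probabilities.

**Lemma 4.3.** *In a coin family, let $g$ be a statistic of one agent with $\mathbb E_0g^2<\infty$. Then $u\mapsto\mathbb E_ug$ is a polynomial $f$ of degree at most $T$, and for all $z\in\mathbb C^k$,*
$$
|f(z)-f(0)|\le\sqrt{\operatorname{Var}_0g}\;e^{2T\|z\|_\infty^2}.
$$

Our main example is the following *five-state family*.

- In state `start`, the action `enter` leads to state `choice`, and the action `skip` leads to state `default`.
- In `choice`, action $j\in\{1,2\}$ leads to `win` with probability $1/2+u_j$, and otherwise to `lose`.
- From `default`, we move to `win` or `lose` with equal probability.
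- From `win` and `lose`, we return to `start`.

The reward is $1$ in `win` and $0$ elsewhere. Under uniform behavior, each pair is executed with probability at least $1/4$ in each three-step cycle, so we can take $\tau=12$. Since $V^*(\texttt{win})-V^*(\texttt{lose})=1$,
$$
Q^*(\texttt{start},\texttt{enter})-Q^*(\texttt{start},\texttt{skip})=\gamma^2\max(u_1,u_2). \tag{3}
$$

**Proof of Theorem 3.1(a).** Fix $(s,a)$. For $x\in\mathbb R^D$, let $F(x)$ be the value of $Q^*(s,a)$ under the transition kernel nearest to $x$ in Euclidean norm. By (2), $F$ is Lipschitz with constant $\Gamma=H^2\sqrt S$. It takes values in $[0,H]$. Set
$$
m=\min\{\log N,\ n/6\},\qquad\Omega^2=\frac{nm}{SA},\qquad f(x)=\mathbb EF(x+\xi/\Omega),
$$
where the coordinates of $\xi$ are independent with density proportional to $(\sin(t/4)/t)^4$.

This density has a finite second moment, so $|f-F|=O(\Gamma\sqrt D/\Omega)$. Its Fourier transform is supported in $[-1,1]$. Hence the bounded function $f$ has spectrum in $[-\Omega,\Omega]^D$ and is entire.

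Bernstein's inequality states that $\|\partial_j\varphi\|_\infty\le\Omega\|\varphi\|_\infty$ for bounded $\varphi$ with spectrum in this cube. The first derivatives of $f$ are bounded by $\Gamma$, so $|\partial^\alpha f|\le\Gamma\Omega^{|\alpha|-1}$ on $\mathbb R^D$ for $\alpha\neq0$. Since $\sum_jP_j\le SA$, Lemma 4.2 gives
$$
\operatorname{Var}\hat f\le\frac{\Gamma^2}{\Omega^2}\exp\left(\frac{SA\,\Omega^2}{n}\right)=\frac{\Gamma^2e^m}{\Omega^2}.
$$

Each agent reports $Q_i(s,a)=\hat f\,\mathbf 1_{\mathcal E}$. Then
$$
|\mathbb EQ_i(s,a)-Q^*(s,a)|^2\le2|f(P)-F(P)|^2+2(H^2+\operatorname{Var}\hat f)\Pr(\mathcal E^c)
$$
and
$$
\operatorname{Var}Q_i(s,a)\le\mathbb E\big(Q_i(s,a)-f(P)\big)^2\le\operatorname{Var}\hat f+H^2\Pr(\mathcal E^c).
$$

Averaging divides the variance by $N$. We have $e^m\le N$ and $e^m\Pr(\mathcal E^c)\le2SA$. The mean squared error of $\bar Q(s,a)$ is therefore at most $\Omega^{-2}+e^{-n/3}$ times a polynomial in $S,A,H$. Finally, $1/(nm)\le1/(n\log N)+6/n^2$ and $e^{-n/3}=O(n^{-2})$. Summing over $(s,a)$ proves the claim. ∎

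**Proof of Theorem 3.1(b).** Take the five-state family with $u=(t,0)$. Suppose that the mean squared error is at most $\varepsilon^2$ for all $|t|\le1/4$. Put
$$
g_i=Q_i(\texttt{start},\texttt{enter})-Q_i(\texttt{start},\texttt{skip}),\qquad Y=\frac1N\sum_ig_i,\qquad f(t)=\mathbb E_{(t,0)}Y.
$$
By (3), $|f(t)-\gamma^2\max(t,0)|\le2\varepsilon$ and $\mathbb E_0Y^2\le4\varepsilon^2$.

Given the common seed, the $g_i$ are independent. By Cauchy–Schwarz, the average of their conditional standard deviations is at most $\sqrt N$ times that of $Y$. Apply Lemma 4.3 conditionally and average over the seed. This shows that $f$ is a polynomial of degree at most $T$, with
$$
|f(z)-f(0)|\le2\varepsilon\sqrt N\,e^{2T|z|^2}.
$$

Let $m=\min\{\lceil\log N\rceil,T\}$ and $R=\sqrt{m/T}$. Let $f_m$ be the Taylor polynomial of $f$ of degree $m$. If $m=T$, then $f_m=f$. Otherwise $\sqrt N\le e^{m/2}$, and Cauchy's estimates on $|z|=R$ give
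$$
|f(t)-f_m(t)|\le2\varepsilon e^{5m/2}\sum_{j>m}20^{-j}\le2\varepsilon\qquad\text{for }|t|\le R/20.
$$
So $2\gamma^{-2}f_m(t)-t$ is within $8\varepsilon/\gamma^2$ of $|t|$ on this interval.

By Bernstein (1914), a polynomial of degree at most $m$ has uniform distance at least $c/m$ from $|t|$ on $[-1,1]$, for an absolute $c>0$. Rescaling gives $8\varepsilon/\gamma^2\ge cR/(20m)$. Thus $\varepsilon^2$ is at least an absolute constant times $\gamma^4/(mT)$, as required. ∎

### 4.1 Proof of Lemma 4.1

Give each pair $(s,a)$ an infinite list of independent successors drawn from $P(\cdot|s,a)$. Generate the trajectory by using the $j$th entry of the list at the $j$th execution of the pair. This produces the correct law.

The agent draws independent Poisson variables $n_{s,a}$ with mean $n$. Let $X(s,a,s')$ count the occurrences of $s'$ among the first $n_{s,a}$ entries of the list. These counts are independent Poisson variables with the stated means. Let $\mathcal E$ be the event that every pair is executed at least $n_{s,a}$ times.

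If $T<\tau$, the probability bound is trivial. Otherwise the number of executions of a pair dominates a binomial variable with $\lfloor T/\tau\rfloor\ge8n$ trials and success probability $1/2$. By Chernoff's bounds, it is below $2n$ with probability at most $e^{-n/2}$, and $\Pr(n_{s,a}>2n)\le e^{-n/3}$. A union bound finishes the proof. ∎

### 4.2 Proof of Lemma 4.2

The product of falling factorials has mean $(nP)^\alpha$, and $\sum_\alpha|c_\alpha|P^\alpha<\infty$. Hence $\mathbb E\hat f=f(P)$. This holds for every nonnegative vector $P$.

For the variance, discard the coordinates with $P_j=0$. Expand the likelihood ratio of $P+v$ with respect to $P$ as
$$
\prod_j(1+v_j/P_j)^{X_j}e^{-nv_j}=\sum_\alpha v^\alpha C_\alpha(X).
$$
The $C_\alpha$ are the Charlier polynomials. The product of the ratios for $v$ and $v'$ has mean $\exp(n\sum_jv_jv_j'/P_j)$. So the $C_\alpha$ are orthogonal, with $\mathbb EC_\alpha^2=n^{|\alpha|}/(\alpha!P^\alpha)$.

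If the series in the lemma converges, then
$$
G=\sum_\alpha\frac{\partial^\alpha f(P)}{\alpha!}\,\frac{C_\alpha}{\mathbb EC_\alpha^2}
$$
converges in $L^2$ and has the stated variance. Under every positive parameter $P+v$, its mean is $f(P+v)$. Completeness of the Poisson family gives $G=\hat f$.

The second identity holds because the monomials $\zeta^\alpha$ are orthogonal and $\mathbb E|\zeta^\alpha|^2=\alpha!P^\alpha/n^{|\alpha|}$. ∎

### 4.3 Proof of Lemma 4.3

The likelihood ratio of one agent's data under $u$, with respect to $0$, is
$$
\Lambda(u)=\prod_{t=1}^T(1+2\xi_tu_{j_t}). \tag{4}
$$
Here $j_t$ is the unknown coin sampled at step $t$, and $\xi_t=\pm1$ is its outcome. The factor is $1$ if no unknown coin is sampled.

Under $\Pr_0$, each $\xi_t$ is a fair sign given the past and $j_t$. For complex $z$, conditioning step by step gives
$$
\mathbb E_0\Lambda(z)=1,\qquad\mathbb E_0|\Lambda(z)|^2\le(1+4\|z\|_\infty^2)^T.
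$$
Now $f(z)=\mathbb E_0[g\Lambda(z)]$, so $f(z)-f(0)=\mathbb E_0[(g-\mathbb E_0g)\Lambda(z)]$. Apply Cauchy–Schwarz. ∎

## 5 Proof of Theorem 3.2

The upper bound needs polynomial scores whose noise is moderate compared with the margin between good and bad actions. As before, the lemmas are proved after the theorem.

**Lemma 5.1.** *There is $C_1$, depending only on $S,A,\gamma$, such that the following holds for all $n,L\ge1$. There are real polynomials $f_{s,a}$ and $Z_s$ such that, for every kernel $P$ and optimal policy $\pi^*$, we have $Z_s(P)>0$ and:*

1. *$f_{s,\pi^*(s)}(P)-f_{s,a}(P)\ge Z_s(P)$ whenever $V^*(s)-Q^*(s,a)\ge C_1e^{-L}/\sqrt n$;*
2. *$\mathbb E|f_{s,a}(P+\zeta)|^2\le e^{C_1L^2}Z_s(P)^2$, with $\zeta$ as in Lemma 4.2.*

For the lower bound, a *sum test* accepts when $\sum_ig_i>0$, where $g_i$ is a statistic of agent $i$. We also allow tests that accept when $\sum_ig_i\ge0$. The greedy decision at a state with two actions is a sum test.

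We will bound the error probability of sum tests from below, averaged over a prior on $u$. This permits three reductions.

- We may fix the common seed.
- We may assume that $N$ exceeds any given absolute constant, by adding agents that report zero. This changes only the constants in our bounds.
- We may assume that the $g_i$ have no atoms. Indeed, subtract a private uniform variable on $[0,\eta]$ from each $g_i$ for a strict test, or add it for a weak test. As $\eta\to0$, the decision converges almost surely to the original one.

The $g_i$ need not have any moments, so their means cannot be used directly. The next lemma extracts a polynomial in any case.

**Lemma 5.2.** *There are absolute constants $c_0\in(0,1/7]$ and $C_0\ge e$ such that the following holds with*
$$
\rho=\frac{c_0}{\sqrt{T\log N}},\qquad B=C_0\sqrt N.
$$
*Let $q(u)$ be the acceptance probability of a sum test in a coin family, after the reductions above. There is a real polynomial $f$ with $|f(z)|\le B$ for all complex $z$ with $\|z\|_\infty\le T^{-1/2}$, such that for real $u$ with $\|u\|_\infty\le\rho$,*
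$$
q(u)\ge\tfrac34\ \Rightarrow\ f(u)\ge1,\qquad q(u)\le\tfrac14\ \Rightarrow\ f(u)\le-1.
$$

The last lemma says that a polynomial must be large if it has the sign of a maximum over many scales.

**Lemma 5.3.** *Let $f$ be a real polynomial with $|f(z,w)|\le B$ for all complex $|z|,|w|\le1$, and let $L\ge2$. Suppose there is a measurable set $G\subset[-2L,-L]^2$ of area at least $L^2/2$ such that, for $(x,y)\in G$,*
$$
f(-e^x,-e^y)\le-1,\qquad\min\{f(e^x,e^y),\ f(-e^x,e^y),\ f(e^x,-e^y)\}\ge1.
$$
*Then $L\le20\sqrt{\log B}$.*

**Proof of Theorem 3.2(a).** Apply Lemma 5.1 with $L^2=(\log N)/(4C_1)$, and suppose that $N\le e^{n/6}$. For large $N$, we have $L\ge1$ and $n\ge1$. Each agent reports $Q_i(s,a)=\hat f_{s,a}\mathbf 1_{\mathcal E}$.

By Lemma 4.1, the event $\mathcal E$ holds for all agents except with probability $2SA/N$. By Lemma 4.2 and Chebyshev's inequality, the averages of the $\hat f_{s,a}$ all lie strictly within $Z_s(P)/2$ of $f_{s,a}(P)$, except with probability
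$$
4SA\,e^{C_1L^2}/N=4SA\,N^{-3/4}.
$$

For large $N$, these two probabilities sum to at most $N^{-1/2}$. Outside the two exceptional events, no action covered by part 1 of Lemma 5.1 can be greedy. By (1), $\mathrm{Loss}(\hat\pi)\le HC_1e^{-L}/\sqrt n$. Taking $c$ small and $C$ large gives the statement. ∎

**Proof of Theorem 3.2(b) and Corollary 3.3.** Set $L=21\sqrt{\log B}$. In the five-state family, draw
$$
u=\rho\,(\pm e^x,\pm e^y),
$$
with $(x,y)$ uniform on $[-2L,-L]^2$ and independent fair signs. We claim that every sum test for the hypothesis $\max(u_1,u_2)>0$ errs with probability at least $1/32$.

Suppose not. Call $(x,y)$ *bad* if one of its four instances has error probability above $1/4$. The average error is at least $\Pr(\text{bad})/16$, so at least half of the square is not bad. On that half, the polynomial $f(\rho z,\rho w)$ given by Lemma 5.2 satisfies the conditions of Lemma 5.3. This contradicts the choice of $L$, and the claim follows.

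The greedy decision at `start` is therefore wrong with probability at least $1/32$ for some $u$ in the support of the prior. By (1) and (3), a wrong decision has loss at least
$$
\gamma^2|\max(u_1,u_2)|\ge\gamma^2\rho e^{-2L}\ge\gamma^2e^{-C\sqrt{\log N}}/\sqrt T.
$$

For the corollary, consider the entry $(\texttt{start},\texttt{enter})$, and let $v_0$ be its optimal value at $u=0$. With $\bar u=\max(u_1,u_2)$, its optimal value at $u$ is
$$
v_0+\gamma^2\bar u+\frac{\gamma^5\max(\bar u,0)}{1-\gamma^3}.
$$
For a mean with weights $w_i>0$, the event $\bar Q>v_0$ is the sum test $\sum_iw_i(Q_i-v_0)>0$. For the $k$th largest value, it is the sum test $\sum_i\big(\mathbf 1\{Q_i>v_0\}-(k-\frac12)/N\big)>0$. Whenever this test errs, the entry is wrong by at least $\gamma^2|\bar u|$. ∎

### 5.1 Proof of Lemma 5.1

In this proof, $c$ and $C$ depend only on $S,A,\gamma$. Fix $s$, and let $M$ be the number of deterministic policies.

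For a policy $\pi$ with transition matrix $P_\pi$, put $d_\pi=\det(I-\gamma P_\pi)$. On transition kernels, $(1-\gamma)^S\le d_\pi\le2^S$. By Cramer's rule, for any policies $\pi,\sigma$,
$$
\Delta_{\pi\sigma}=4^{-S}H^{-1}d_\pi d_\sigma\,\big(V^\pi(s)-V^\sigma(s)\big)
$$
is a polynomial in $P$ of degree at most $2S$, with coefficients bounded by $C$. On transition kernels, $|\Delta_{\pi\sigma}|\le1$.

Let $b=e^{-L}/\sqrt n$, and define
$$
h(t)=\prod_{j=0}^{\lceil\log_2(1/b)\rceil}\left(1+\frac{t}{2^jb}\right)^{2M},\qquad w(t)=h(t)+h(-t).
$$
For $t\ge0$, we have $h(t)\ge1$ and $0\le h(-t)\le h(t)$. For $b\le t\le1$, some $j$ has $1\le t/(2^jb)<2$, and therefore $h(-t)\le9^{-M}h(t)$. So the ratio $h/w$ lies in $[0,1]$, is at least $1/2$ on $[0,1]$, and is at most $9^{-M}$ on $[-1,-b]$.

Set
$$
W=\prod_{\pi,\sigma}w(\Delta_{\pi\sigma}),\qquad f_{s,a}=W\sum_{\pi:\,\pi(s)=a}\ \prod_\sigma\frac{h(\Delta_{\pi\sigma})}{w(\Delta_{\pi\sigma})},\qquad Z_s=2^{-M-1}W.
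$$
The denominators cancel, so these are polynomials.

*Part 1.* Since $\Delta_{\pi^*\sigma}\ge0$ for all $\sigma$, we have $f_{s,\pi^*(s)}\ge2^{-M}W$. Suppose that $V^*(s)-Q^*(s,a)\ge C_1b$, with $C_1$ large. Every $\pi$ with $\pi(s)=a$ has $V^\pi(s)\le Q^*(s,a)$, so $\Delta_{\pi\pi^*}\le-b$. Hence $f_{s,a}\le M9^{-M}W\le2^{-M-1}W$.

*Part 2.* For real $t$ and complex $z$, comparing factors gives
$$
|h(\pm(t+z))|\le h(|t|)\,h(|z|)\le w(t)\,h(|z|).
$$
Let $J=1+\sqrt n\|\zeta\|_2$. Replacing $P$ by $P+\zeta$ changes each $\Delta_{\pi\sigma}$ by at most $\delta=CJ^{2S}/\sqrt n$. Therefore
$$
|f_{s,a}(P+\zeta)|\le M\,(2h(\delta))^{M^2}\,W(P).
$$

For $y\ge1$, we have $\sum_{j\ge0}\log(1+2^{-j}y)=O((1+\log y)^2)$. Taking $y=\delta/b$ gives $\log h(\delta)\le C(L^2+\log^2J)$. The variable $J$ has Gaussian tails, uniformly in $n$ and $P$, so $\mathbb Ee^{C\log^2J}$ is bounded by a constant. This proves part 2. ∎

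### 5.2 Proof of Lemma 5.2

*Choosing a scale.* Let $Y=\sum_ig_i$, and let $\mu_i$ be a median of $g_i$ under $\Pr_0$. Let $K\ge1$ be a large absolute constant. We may assume that $N>\max\{K,e^2\}$.

Since there are no atoms, the function
$$
\lambda\mapsto\sum_i\mathbb E_0\min\{1,\lambda^2(g_i-\mu_i)^2\}
$$
increases continuously from $0$ to $N$ on $(0,\infty)$. Multiplying all the $g_i$ by the same $\lambda>0$ does not change the test. So we may assume that
$$
\sum_i\mathbb E_0h_i^2=K,
$$
where $h_i$ is $g_i-\mu_i$ clipped to $[-1,1]$.

The inequality of Esseen (1968) states that
$$
\sup_x\Pr{}_0(x\le Y\le x+1)\le C\Big(\sum_i\mathbb E_0\min\{1,(g_i-\tilde g_i)^2\}\Big)^{-1/2},
$$
where $\tilde g_i$ is an independent copy of $g_i$ and $C$ is absolute. Since $\Pr_0(|g_i-\mu_i|\ge x)\le2\Pr_0(|g_i-\tilde g_i|\ge x)$, the sum on the right is at least $K/2$. We fix $K$ large enough that
$$
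\sup_x\Pr{}_0(x\le Y\le x+1)\le1/16. \tag{5}
$$

Define $F(u)=\sum_i(\mathbb E_uh_i-\mathbb E_0h_i)$. By Lemma 4.3 and Cauchy–Schwarz, $F$ is a polynomial with
$$
|F(z)|\le e^2\sqrt{NK}\qquad\text{for }\|z\|_\infty\le T^{-1/2}. \tag{6}
$$

*Bounding the likelihood ratios.* Fix a real $u$ with $\|u\|_\infty\le\rho$, and let $p=\log N\ge2$. A martingale starting at zero satisfies $\|M_t\|_p^2\le(p-1)\sum_{j\le t}\|M_j-M_{j-1}\|_p^2$ (Rio, 2009). Apply this to the partial products of (4), minus one. As long as the earlier partial products have $L^p$ norm at most $2$, the right side is at most $16pT\rho^2=16c_0^2\le1$. By induction, the likelihood ratio $\Lambda_i$ of agent $i$ satisfies $\|\Lambda_i-1\|_p\le4c_0$.

Since $|h_i|\le1$, Hölder's inequality and concavity give
$$
\eta:=\sum_i\mathbb E_0\big[|\Lambda_i-1|\,h_i^2\big]\le4c_0\sum_i(\mathbb E_0h_i^2)^{1-1/p}\le4c_0N^{1/p}K=4ec_0K.
$$
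We fix $c_0$ small enough that $\eta\le1/48$.

*Coupling.* Couple each agent's data under $0$ and under $u$ maximally, and do so independently across agents. Use primes for quantities computed under $u$. Let $\mathcal D_i$ be the event that the two data sets of agent $i$ differ. On $\mathcal D_i$, their laws have densities $(1-\Lambda_i)_+$ and $(\Lambda_i-1)_+$ with respect to $\Pr_0$. Thus
$$
\sum_i\mathbb E\big[(h_i^2+h_i'^2)\mathbf 1_{\mathcal D_i}\big]=\eta.
$$

This has two consequences. First, except with probability $\eta$, no agent whose data differ has a clipped value, and then $Y'-Y=\sum_i(h_i'-h_i)$. Second, this last sum has mean $F(u)$ and variance at most $2\eta$. Chebyshev's inequality gives
$$
\Pr\big(|Y'-Y-F(u)|>1\big)\le3\eta\le1/16. \tag{7}
$$

*The polynomial.* Choose $x_*$ with $\Pr_0(Y+x_*>0)=1/2$, and let $f=F-x_*$. If $f(u)<1$, then (5) and (7) give
$$
q(u)\le\Pr{}_0(Y+x_*+2>0)+\tfrac1{16}\le\tfrac{11}{16}<\tfrac34.
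$$
In the same way, $f(u)>-1$ implies $q(u)\ge5/16>1/4$. This proves both implications.

If both cases $q\ge3/4$ and $q\le1/4$ occur in the cube $\|u\|_\infty\le\rho$, then $x_*$ lies between two values of $F$ there. In that case (6) gives $|f|\le2e^2\sqrt{NK}$ on the required set. Otherwise we can replace $f$ by the constant $1$ or $-1$. ∎

### 5.3 Proof of Lemma 5.3

The *amoeba* of $f$ is the set of $(x,y)\in\mathbb R^2$ such that $f$ has a zero on the torus $|z|=e^x$, $|w|=e^y$. The *Ronkin function* $\mathcal R(x,y)$ is the mean of $\log|f|$ over this torus. We use the following theorem.

> **Theorem (Passare and Rullgård, 2004).** For a nonzero polynomial in two variables, $\mathcal R$ is finite and convex, and its Monge–Ampère measure is at least $\pi^{-2}$ times area on the amoeba. That is, for a measurable subset $G$ of the amoeba, the subgradients of $\mathcal R$ at points of $G$ form a set of area at least $\operatorname{area}(G)/\pi^2$.

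*The set $G$ lies in the amoeba.* Suppose that $(x,y)\in G$ and that $f$ has no zero on its torus. By the argument principle, the number of zeros of $f(\cdot,w)$ in $|z|<e^x$ is the same for all $w$ with $|w|=e^y$.

For real $w$, the nonreal zeros come in conjugate pairs. So this number is odd exactly when $f(e^x,w)$ and $f(-e^x,w)$ have opposite signs. It is therefore even for $w=e^y$ and odd for $w=-e^y$, a contradiction.

*The subgradients are small.* Let $U=\log B$, so that $\mathcal R\le U$ on the quadrant $(-\infty,0]^2$. Choose $(x_0,y_0)\in G$ and put $p=(x_0+1,y_0+1)$.

On the unit bidisc, the function $U-\log|f|$ is nonnegative and superharmonic in each variable. Its value at $(e^{x_0},e^{y_0})$ is at most $U$. The Poisson kernel at relative radius $1/e$ is at least $1/3$. Applying the Poisson inequality in each variable gives
$$
U-\mathcal R(p)\le9U.
$$

Let $v$ be any point of $[-2L,-L]^2$. Since $L\ge2$, the point $v'=p+(p-v)/4$ lies in the quadrant. We have $p=(4v'+v)/5$, so convexity gives
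$$
U-\mathcal R(v)\le5\,(U-\mathcal R(p))\le45U.
$$
Moving from $v$ by $\pm L$ along either axis stays in the quadrant. Hence both coordinates of any subgradient at $v$ are at most $45U/L$ in absolute value.

The theorem above now gives
$$
\frac{L^2}{2\pi^2}\le\left(\frac{90U}{L}\right)^2,
$$
and so $L^2\le400U$. ∎

## 6 Proof of Theorem 3.4

Take $\rho$ and $B$ from Lemma 5.2. Let $\ell$ be the smallest integer with $2^\ell\ge4\log B$, and put $\alpha_j=\gamma\rho(\gamma/4)^j$. We define a coin family with one parameter $u\in[-\rho,\rho]$. Its states are `win`, `lose`, and two states $s_j,s_j'$ for each $0\le j\le\ell+1$.

- From $s_0$, we move to `win` with probability $1/2+u$. From $s_0'$, we do so with probability $1/2$. Otherwise we move to `lose`.
- For $j\ge1$, the two actions in $s_j$ lead to $s_{j-1}$ and to $s_{j-1}'$.
- For $j\ge1$, the state $s_j'$ pays reward $\alpha_j$ and leads to $s_{j-1}$ or $s_{j-1}'$ with equal probability.
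- The state `win` pays reward $1$. Both `win` and `lose` lead to $s_{\ell+1}$ or $s_{\ell+1}'$ with equal probability.

All other rewards are zero. There are $S=2\ell+6\le2\log_2\log N+C$ states. Under uniform behavior, each pair is executed with probability at least $1/4$ in each cycle of $S/2$ steps, so we can take $\tau=2S$.

Let $x_j=V^*(s_j)-V^*(s_j')$. The Bellman equations give $x_0=\gamma u$ and $x_j=\frac\gamma2|x_{j-1}|-\alpha_j$. In terms of $y_j=x_j/\alpha_j$,
$$
y_0=u/\rho,\qquad y_j=2|y_{j-1}|-1.
$$
By induction on $\ell$, the value $y_\ell$ alternates between $1$ and $-1$ along the points
$$
u^{(k)}=\rho\,(-1+2^{1-\ell}k),\qquad0\le k\le2^\ell.
$$
So the optimal action in $s_{\ell+1}$ alternates along these points. By (1), the wrong action has loss at least $\gamma\alpha_\ell$.

Draw $k$ uniformly from $\{0,\dots,2^\ell-1\}$, and suppose that a sum test for this action errs with probability less than $1/16$. Group the points into $2^{\ell-1}$ consecutive pairs. Fewer than $2^{\ell-2}$ pairs contain a point with error probability above $1/4$.

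On every other pair, the polynomial $f$ of Lemma 5.2 changes sign. It therefore has at least $2^{\ell-2}\ge\log B$ zeros in $[-\rho,\rho]$. Also, $|f(u_*)|\ge1$ at some point $u_*$ of this interval.

Since $7\rho\le T^{-1/2}$, we have $|f|\le B$ on the disc of radius $6\rho$ around $u_*$. By Jensen's formula, $f$ has at most $\log B/\log3$ zeros within distance $2\rho$ of $u_*$. This is a contradiction.

Hence, for some $k$, the greedy policy has loss at least $\gamma^2\rho(\gamma/4)^\ell$ with probability at least $1/16$. Finally, $2^\ell\le8\log B$, so
$$
(\gamma/4)^\ell\ge(8\log B)^{-2-\log_2(1/\gamma)}.
$$
Substituting the values of $\rho$ and $B$ proves the theorem. ∎

## 7 Conclusions

The linear speedup of one-shot averaging for policy evaluation does not extend to control, whatever algorithm the agents run. The best worst-case speedup is $\Theta(\log N)$ for optimal values and $\exp(\Theta(\sqrt{\log N}))$ for greedy policies, for $N$ up to exponential in $T$. The second rate falls to a power of $\log N$ on MDPs with order $\log\log N$ states.

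Our bounds identify the dependence on $N$ and $T$. They do not identify the best dependence on the horizon, the constant in the exponent of Theorem 3.2, or the exact power of $\log N$ in Theorem 3.4. Our local rules also use transition counts and are not designed to be computationally efficient. It remains open whether a model-free recursion can attain the logarithmic speedup.
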